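# The Price of One Like and One Dislike in Dot-Product Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

A dot-product recommender of dimension one can show every user the popularity ranking of its $n$ items. We ask how many dimensions it takes to let each user correct this ranking in a few places. One arbitrary move costs at most $6$ dimensions, and $K$ *likes* (moves to the top) cost exactly $2K+1$. One like together with one *dislike* (a move to the bottom) costs at least $\lfloor n/2\rfloor$.

For well-separated moves we identify the only obstruction: a less popular item rises past the place of a more popular one, which sinks past the place of the first. Consequently, for any fixed number of random moves, the fraction of users that the best $d$-dimensional model can represent is asymptotically constant throughout $1\ll d\ll n$. For two moves it is $11/12$. We also determine, up to a constant factor, the dimension needed when the remaining items may be somewhat out of order.

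## 1 Introduction

Matrix factorization and two-tower networks score an item by the inner product of a user vector and an item vector. Ohsaka and Togashi [11] observed that in dimension one such a model offers only the popularity ranking and its reverse. They bounded the number of rankings representable in dimension $d$ by $n^{2d}$. They also showed that ranking popular items above long-tail ones drags further items along. They left open whether a small set of rankings can be inexpressible, and proposed studying the representability of prescribed sets.

Their starting point suggests a particular set. Consider a user who agrees with the popularity ranking except about a few items. *How many dimensions does it take to move those items without dragging the others along?*

Previous studies treat two extremes. When only the top-$K$ set matters, $2K$ dimensions suffice [16], and recent work concerns sign rank and margins [1, 5, 17]. When arbitrary full rankings matter, linear dimension is necessary. Rozonoyer et al. [14] derive this by counting all $n!$ rankings. Bogomolnaia and Laslier [6] gave the closest precedent for our lower bound: the $n$ cyclic shifts of a ranking require dimension $n-1$. Thorburn et al. [15] use that obstruction to study uniformly random preferences. For general sets of rankings, the least dimension is known as *monotone rank*, and Lienkaemper [10] bounds it from below through sign rank and oriented matroids.

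For users with one like and one dislike, counting, cyclic shifts and the sign-rank bounds all give only a constant (Remark A.3). To our knowledge, the dimension needed near a single ranking has not been studied.

In this study, we show that it is linear in $n$. We then characterize the corrections that cause this cost, which exposes a new mechanism of popularity bias. Finally, we give a tight trade-off between dimension and the disturbance of the other items.

## 2 Preliminary: Dot-Product Models and Edited Rankings

The items are $[n]=\{1,\dots,n\}$, numbered from most to least popular. A *$d$-dimensional model* is a list $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$. A query $\mathbf q$ gives item $a$ the score $x_a=\langle\mathbf q,\mathbf v_a\rangle$. The score vectors form the *score space* $V\subseteq\mathbb R^n$, a subspace of dimension at most $d$. Conversely, the span of any $d$ functions on $[n]$ is the score space of a $d$-dimensional model.

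As in [11], a ranking is *representable* if some $x\in V$ decreases strictly along it. For $A\subseteq[n]$, write $\operatorname{rng}_x(A)=\max_{a\in A}x_a-\min_{a\in A}x_a$, with $\operatorname{rng}_x(\emptyset)=0$.

An *edit* $(s,t)$ has a *source* $s\in[n]$ and a *target* $t\in\mathbb R\setminus[n]$. An *edit set* consists of edits with distinct sources and distinct targets. It defines a ranking as follows: each source gets its target as its key, each other item $a$ gets the key $a$, and the items are sorted by increasing key. The rankings with at most $K$ edits are those within Ulam distance $K$ of the popularity ranking.

An edit is a *like* if $t<1$ and a *dislike* if $t>n$. We write $\pi_{i,j}$ for the ranking with $i$ first, $j$ last, and the rest in popularity order. Two edits $(s,t)$ and $(s',t')$ *cross* if
$$t'<s<s'<t.$$
Thus the like and the dislike in $\pi_{i,j}$ cross exactly when the disliked item is the more popular one.

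## 3 Motivating Observation

### 3.1 One Like

Take $\mathbf v_a=5^a(1,a,a^2)$. The scores $x_a=-5^a(a-i)^2$ put $i$ first and keep all other items in order. For $n=5$ and $i=4$, they are $(-45,-100,-125,0,-3125)$. Three dimensions therefore handle any single like. By symmetry, three more handle any single dislike.

### 3.2 One Like and One Dislike

The two constructions cannot be combined.

**Observation 3.1.** *A model that represents $\pi_{2k,2k-1}$ for all $k\le n/2$ has $d\ge\lfloor n/2\rfloor$.*

*Proof.* Otherwise there is a nontrivial relation $\sum_k c_k(\mathbf v_{2k}-\mathbf v_{2k-1})=0$. Choose $k$ with $|c_k|$ largest, and let $x$ represent $\pi_{2k,2k-1}$. The intervals $[x_{2l},x_{2l-1}]$ with $l\ne k$ are disjoint and lie strictly between $x_{2k-1}$ and $x_{2k}$. Hence
$$|c_k|\,(x_{2k}-x_{2k-1})>\sum_{l\neq k}|c_l|\,|x_{2l}-x_{2l-1}|,$$
contradicting the relation. ∎

This is the classical diagonal-dominance argument. It uses very special users and demands an exact ranking. The next section removes both restrictions.

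## 4 Theoretical Investigation

We summarize three results here. Appendix A contains the formal statements and proofs.

**Bounding the Dimension of Few Edits (cf. Appendix A.1).** We begin with the cost of serving every user who makes at most $K$ edits.

**Theorem 4.1** (informal; see Theorem A.1).

- *One edit requires at most $6$ dimensions.*
- *$K$ likes, or $K$ dislikes, require exactly $2K+1$ dimensions.*
- *For $K\ge2$, $K$ edits require $n-\Theta(n/K)$ dimensions, even if each is a like or a dislike.*

So ten likes cost $21$ dimensions, whereas ten likes and dislikes in arbitrary combination cost about $0.9n$ or more. For comparison, $n-1$ dimensions represent all $n!$ rankings.

**Crossings as a Mechanism behind Popularity Bias (cf. Appendix A.2).** We next ask which users are expensive. An edit set is *$g$-separated* if every source is at distance at least $g$ from every other source and from every target.

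**Theorem 4.2** (informal; see Theorem A.4 and Corollary A.6). *One model of dimension $O(n/g)$ represents all $g$-separated edit sets without a crossing, whatever their size. Conversely, every $d$-dimensional model has $O(dn/g)$ exceptional items such that each crossing in a representable $g$-separated edit set moves one of them.*

*Hence, for a fixed number of random edits and $1\ll d\ll n$, the best possible probability of representing a user tends to the probability that no two edits cross.*

With $K_+$ random likes and $K_-$ random dislikes, this probability is $1/\binom{K_++K_-}{K_+}$. With two uniformly random edits, it is $11/12$. The number of representable rankings can grow exponentially with $d$ [11], yet for these users almost nothing is gained between a large constant dimension and a small multiple of $n$.

**Example 4.3** (see Corollary A.5). Split the catalog into a popular half $P$ and a long-tail half $L$. Seven dimensions represent all users who like one item of $P$ and dislike one of $L$. Of the equally many users who like one item of $L$ and dislike one of $P$, any $d$-dimensional model represents at most a fraction $(8d+4)/n$. This holds for every loss function and training set.

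**Trading Dimension for Collateral Error (cf. Appendix A.3).** Suppose now that $r$ other items may be placed arbitrarily, and that the remaining ones need only be ordered correctly when they are at least $\Delta$ apart in popularity.

**Theorem 4.4** (informal; see Theorem A.10). *With this tolerance, the dimension needed to serve the users who like one long-tail item and dislike one popular item is*
$$\Theta\!\left(\frac{n}{\Delta+r}\,\log\Bigl(2+\frac{\Delta}{r+1}\Bigr)\right).$$
*The same order is needed to serve any constant fraction of them.*

Let $d$ lie between a large multiple of $\log n$ and a small multiple of $n$. If only local errors are allowed, the best model reverses items $\Theta((n/d)\log(n/d))$ places apart. If only outliers are allowed, it misplaces $\Theta(n/d)$ items.

## 5 Discussion and Future Direction

**Scope of the Lower Bounds.** The popularity ranking may be replaced by any fixed ranking, such as a user's current list. Our bounds then limit the feedback that can be honored by updating only the user vector. Side effects of such embedding edits have been studied empirically [4, 9]. The dimension lower bounds also hold for cosine scores, and for Euclidean distances with a loss of one dimension, since both reduce to dot products. If only the ordered top-$h$ list is shown, Observation 3.1 applied to the first $h$ items still gives $d\ge\lfloor h/2\rfloor$.

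**Numerical Precision.** Our constant-dimensional constructions use exponentially large coordinates. Proposition A.11 shows that this is necessary: with $b$-bit integer coordinates and $\log_2n\le b\le n$, a single like costs $\Theta(n/b)$ dimensions. Peters [13] earlier showed that Euclidean preferences can require very high precision. The lower bounds in Section 4 hold even with unlimited precision.

**Beyond a Single Query Vector.** For large $C$, the scores
$$\max\{5^{-a}(a-j)^2,\ C(1-2(a-i)^2)\}$$
produce $\pi_{i,j}$. The maximum of two dot products in dimension $6$ thus does what one dot product cannot do below dimension $\lfloor n/2\rfloor$. This complements the multi-vector separation of Agarwal et al. [1], which concerns binary relevance and rests on sign rank.

**Further Theoretical Analysis.** We have not determined the leading constant for two edits; Theorem A.1 places the dimension between about $n/2$ and $11n/12$. It would also be useful to measure how close trained models come to the optimum in Theorem 4.4.

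## 6 Conclusion

Two edits to the popularity ranking already require dimension linear in the catalog size. For well-separated edits, the cost falls on users who both promote a less popular item and demote a more popular one past each other's places. A model of sublinear dimension must disturb other items for almost all such users, and for one like and one dislike we determined the order of that disturbance.

## A Formal Statements and Proofs

### A.1 Dimension of Few Edits

**Theorem A.1.**

(a) *A $6$-dimensional model represents every ranking with at most one edit.*

(b) *For $K\geq1$ and $n\ge2K+2$, the least dimension of a model representing every ranking with at most $K$ likes and no other edits is $2K+1$. The same holds for dislikes.*

(c) *For $2\le K\le n$, the least dimension of a model representing every ranking with at most $K$ edits lies between $n-\lceil n/K\rceil$ and $n-\lfloor n/(4K+4)\rfloor$. The lower bound holds even if all edits are likes or dislikes.*

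The constructions use the squared polynomial that proves neighborliness of cyclic polytopes (see [16], and [3] for the related sign-rank construction). We multiply it by an exponential to keep the other items in order.

**Claim A.2.** *Let $S\subseteq[n]$ with $|S|\le K$, where $K\geq 1$, and let $f(a)=\prod_{s\in S}(a-s)^2$. On $[n]\setminus S$, the function $5^{Ka}f(a)$ is positive and strictly increasing, and $5^{-Ka}f(a)$ is positive and strictly decreasing.*

*Proof.* Let $a,a'\notin S$ and $h=|a-a'|\ge1$. For $s\in S$,
$$|a-s|\le|a'-s|+h\le(1+h)|a'-s|\le2^h|a'-s|.$$
Thus $f(a)\le4^{Kh}f(a')<5^{Kh}f(a')$, which gives both statements. ∎

*Proof of Theorem A.1.* (a) Let $V$ be spanned by the six functions $5^{\pm a}a^k$, $0\le k\le2$. For the edit $(s,t)$, take
$$x_a=(5^{t-a}-5^{a-t})(a-s)^2.$$
For $a<t$ with $a\ne s$, we have $x_a=(1-25^{a-t})\cdot5^{t-a}(a-s)^2$. By Claim A.2 this is a product of positive decreasing functions. For $a>t$ with $a\neq s$, likewise, $-x_a=(1-25^{t-a})\cdot5^{a-t}(a-s)^2$ is positive and increasing. Since $x_s=0$, the ranking is as required. The edit $(1,0)$ gives the unedited ranking.

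(b) Let $V$ be spanned by $5^{Ka}a^k$, $0\le k\le2K$. For a liked set $S$, the function $-5^{Ka}f(a)$ vanishes on $S$, and is negative and decreasing elsewhere. To order $S$ as desired, add a small multiple of $5^{Ka}$ times an interpolating polynomial of degree less than $|S|$.

Conversely, suppose $d\le2K$. There is then a nonzero $w$ supported on $[2K+2]$ with $\sum_a w_a=0$ and $\sum_a w_a\mathbf v_a=0$. Consider its positive and negative supports. If one has at most $K$ items, like all of those items. Otherwise both have $K+1$ items, and we like the $K$ other items of the support containing item $1$. In either case one support is ranked entirely above the other. Thus $\sum_a w_ax_a\ne0$, a contradiction. The case of dislikes is symmetric.

(c) *Lower bound.* Partition $[n]$ into $m=\lceil n/K\rceil$ intervals of size at most $K$, called blocks. The vectors $w\in\mathbb R^n$ that sum to zero on every block form a space of dimension $n-m$. If $d<n-m$, some nonzero such $w$ satisfies $\sum_a w_a\mathbf v_a=0$.

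Put $\mu_B=\frac12\sum_{a\in B}|w_a|$, and let $B^*$ maximize $\mu_B$. Like the items of $B^*$ with $w_a>0$, and dislike those with $w_a<0$. Let $x$ represent this ranking, and put $R=\operatorname{rng}_x([n]\setminus B^*)$.

Every liked score exceeds every disliked score by more than $R$, so $\sum_{a\in B^*}w_ax_a>\mu_{B^*}R$. The other blocks occupy disjoint score intervals, so
$$\sum_{B\ne B^*}\Bigl|\sum_{a\in B}w_ax_a\Bigr|\le\sum_{B\ne B^*}\mu_B\operatorname{rng}_x(B)\le\mu_{B^*}R.$$
Hence $\sum_a w_ax_a>0$, a contradiction.

*Upper bound.* Put $\ell=K+1$, and choose $\lfloor n/(4\ell)\rfloor$ disjoint intervals of length $4\ell$. For each, form the vector that equals $+1$ on its first and last $\ell$ items, $-1$ on its middle $2\ell$ items, and $0$ elsewhere. Let $W$ be the span of these vectors, and let $V=W^\perp$.

We use Gordan's theorem: finitely many linear functionals on $V$ are either simultaneously positive at some point, or have a nontrivial nonnegative combination that vanishes on $V$. So if a ranking $\pi$ with at most $K$ edits is not representable, there is a nonzero
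$$w=\sum_{k=1}^{n-1}\lambda_k(\mathbf e_{\pi(k)}-\mathbf e_{\pi(k+1)})\in W,\qquad\lambda_k\ge0,$$
where $\pi(k)$ is the item in place $k$. Every prefix of $\pi$ then has nonnegative $w$-sum.

Scale so that $\|w\|_\infty=1$. Some basis vector of $W$ has coefficient $\pm1$, so some initial segment $[c]$ has $w$-sum $-\ell$. The items with key at most $c$ form a prefix of $\pi$ that differs from $[c]$ in at most $K$ items. Its $w$-sum is at most $K-\ell<0$, a contradiction. ∎

**Remark A.3.** The earlier methods give only constant lower bounds for the family $\{\pi_{i,j}\}$.

- *Counting.* The family has fewer than $n^2$ members, so the bound $n^{2d}$ of [11] excludes no positive dimension.
- *Sign rank.* Every prefix of $\pi_{i,j}$ is a union of at most three intervals, and is therefore cut out by a polynomial of degree at most $6$. For $a<a'$, item $a$ precedes $a'$ exactly when $(a-j)^2(a'-i)^2-\frac12>0$. The two sign matrices of [10, Proposition 3.16] thus have sign rank at most $7$ and $9$.
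- *Cyclic shifts.* Any two members agree after at most four items are deleted. Among the cyclic shifts of $k$ items, some two agree only after $\lfloor k/2\rfloor$ deletions. The obstruction of [6] therefore occurs only with $k\le9$.

### A.2 Crossings and Popularity Bias

We call an edit set representable if its ranking is.

**Theorem A.4.** *Let $g\in[n]$ and $m=\lceil n/g\rceil$.*

(a) *A model of dimension $7m$ represents every $g$-separated edit set without a crossing.*

(b) *For every $d$-dimensional model there is a set $X$ of at most $(2d+1)m$ items with the following property. If two edits of a representable $g$-separated edit set cross, then one of their sources lies in $X$.*

The order $n/g$ in (a) is optimal. Indeed, the proof of Observation 3.1 applies to the rankings $\pi_{i,i+g}$ for $\lfloor n/(g+1)\rfloor$ disjoint intervals $[i,i+g]$.

**Corollary A.5.** *Let $P$ be an initial segment of $[n]$ and $L=[n]\setminus P$. A $7$-dimensional model represents all $\pi_{i,j}$ with $i\in P$ and $j\in L$. Any $d$-dimensional model represents at most $(2d+1)n$ of the $\pi_{i,j}$ with $i\in L$ and $j\in P$.*

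For the next statement, draw $K$ distinct sources $s_1,\dots,s_K$ uniformly at random. Each edit has a prescribed type: a like ($t_k=-n-k$), a dislike ($t_k=2n+k$), or a free edit ($t_k$ independent and uniform in $[0,n]$). Let $p$ be the probability that no two edits cross. Let $\rho(d)$ be the maximum, over $d$-dimensional models, of the probability that the edit set is representable.

**Corollary A.6.** *For $7\le d\le n$,*
$$p-\frac{45K^2}{d}\ \le\ \rho(d)\ \le\ p+12K^2\sqrt{d/n}.$$
*For $K_+$ likes and $K_-$ dislikes, $p=1/\binom{K_++K_-}{K_+}$. For two free edits, $p\to11/12$ as $n\to\infty$.*

We first prove three claims. An edit $(s,t)$ *passes* item $a$ if $a$ lies strictly between $s$ and $t$. It is *downward* if $t>s$, and *upward* otherwise.

**Claim A.7.** *In a nonempty edit set without a crossing, some source is passed by no edit.*

*Proof.* The smallest source is passed by no downward edit. Let $s^*$ be the largest source with this property. Suppose an upward edit $(s',t')$ passes it, so that $t'<s^*<s'$. By maximality, some downward edit $(s,t)$ satisfies $s<s'<t$. This edit does not pass $s^*$, so $s\ge s^*$. Then $t'<s<s'<t$, which is a crossing. ∎

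Fix a $d$-dimensional model and a set $A\subseteq[n]$. Call $s\in A$ a *spike of $A$* if some $x\in V$ decreases strictly on $A\setminus\{s\}$ and satisfies
$$|x_s-x_a|>\operatorname{rng}_x(A\setminus\{s\})\quad\text{for all }a\in A\setminus\{s\}.$$

**Claim A.8.** *Every set has at most $2d+1$ spikes.*

*Proof.* Suppose $s_1<\dots<s_{2d+2}$ are spikes of $A$. There is a nontrivial relation $\sum_{k=1}^{d+1}c_k(\mathbf v_{s_{2k}}-\mathbf v_{s_{2k-1}})=0$. Choose $k$ with $|c_k|$ largest, and let $x$ witness that $s_{2k}$ is a spike. Then
$$|x_{s_{2k}}-x_{s_{2k-1}}|>\operatorname{rng}_x(A\setminus\{s_{2k}\})\ge\sum_{l\ne k}|x_{s_{2l}}-x_{s_{2l-1}}|,$$
contradicting the relation. ∎

**Claim A.9.** *Let $A,A'$ be disjoint, with $s\in A$ and $s'\in A'$. Suppose some $x\in V$ orders $A\cup A'$ as follows: $s'$, then $A\setminus\{s\}$ in popularity order, then $A'\setminus\{s'\}$ in popularity order, then $s$. Then $s$ is a spike of $A$ or $s'$ is a spike of $A'$.*

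*Proof.* If either set is a singleton, its element is vacuously a spike. Otherwise put $R=\operatorname{rng}_x(A\setminus\{s\})$ and $R'=\operatorname{rng}_x(A'\setminus\{s'\})$. The assumed order gives
$$x_{s'}-x_{a'}>R\quad(a'\in A'\setminus\{s'\}),\qquad x_a-x_s>R'\quad(a\in A\setminus\{s\}).$$
If $R\ge R'$, then $s'$ is a spike of $A'$. If $R<R'$, then $s$ is a spike of $A$. ∎

*Proof of Theorem A.4.* Partition $[n]$ into $m$ intervals of size at most $g$, called blocks. If a block $B$ contains a source of a $g$-separated edit set, then the real interval $[\min B,\max B]$ contains no other source and no target.

(a) Let $V$ consist of the functions whose restriction to each block lies in the span of $1$ and $5^{\pm a}a^k$, $0\le k\le2$. Then $\dim V\le7m$.

We use induction on the number of edits. With no edits, take $x_a=-5^a$. Otherwise, use Claim A.7 to choose an edit $(s,t)$ whose source is passed by no edit. Let $x\in V$ represent the remaining edits.

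Let $B$ be the block of $s$, and let $U$ and $D$ be the sets of items before and after $B$. Each remaining edit has both endpoints below $\min B$ or both above $\max B$. Hence all keys in $U$ are less than $\min B$, and all keys in $D$ exceed $\max B$.

Suppose $t<s$, so that $t<\min B$. The desired ranking lists $U\cup\{s\}$ first, then $B\setminus\{s\}$ in popularity order, and then $D$. The orders within $U$ and within $D$ are those already given by $x$.

Choose a score $y$ that places $s$ correctly among the scores of $U$. Replace $x$ on $B$ by
$$x_a=y-\lambda5^a(a-s)^2.$$
By Claim A.2, this decreases on $B\setminus\{s\}$. For large $\lambda$, it puts these items below all of $U\cup\{s\}$. Finally, subtract a large constant from the scores of $D$. Both changes stay within $V$.

If $t>s$, argue symmetrically: choose $y$ relative to $D$, use $y+\lambda5^{-a}(a-s)^2$ on $B$, and add a large constant on $U$.

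(b) Let $X$ be the set of items that are spikes of their own blocks. By Claim A.8, $|X|\le(2d+1)m$.

Consider a crossing $t'<s<s'<t$, and let $B$ and $B'$ be the blocks of $s$ and $s'$. By separation, these blocks are distinct and contain no other source. Moreover, $t'<\min B$ and $t>\max B'$. Claim A.9 applies to $B$ and $B'$, so $s\in X$ or $s'\in X$. ∎

*Proof of Corollary A.5.* For $i\in P$ and $j\in L$, use the scores $C-5^a(a-i)^2$ on $P$ and $5^{-a}(a-j)^2$ on $L$, with $C$ large. These lie in a space of dimension at most $4+3$.

If $i\in L$, $j\in P$, and $\pi_{i,j}$ is representable, then by Claim A.9 either $j$ is a spike of $P$ or $i$ is a spike of $L$. By Claim A.8, there are at most $(2d+1)(|L|+|P|)$ such pairs. ∎

*Proof of Corollary A.6.* Let $g\in[n]$. A given source is at distance less than $g$ from a given other source or target with probability at most $2g/n$. There are at most $3K^2/2$ such pairs. Thus $g$-separation fails with probability at most $3K^2g/n$.

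For the lower bound, take $g=\lceil n/\lfloor d/7\rfloor\rceil$. Then $7\lceil n/g\rceil\le d$ and $g/n\le15/d$. Apply Theorem A.4(a).

For the upper bound, take $g=\lceil\sqrt{dn}\rceil$. Separation fails with probability at most $6K^2\sqrt{d/n}$. The set $X$ of Theorem A.4(b) has at most $6dn/g$ items, so it contains a source with probability at most $6K\sqrt{d/n}$. Outside these two events, a representable edit set has no crossing.

Likes and dislikes have no crossing exactly when every liked item is more popular than every disliked item. This gives the first value of $p$. For two free edits, the $24$ orders of the four endpoints are asymptotically equally likely, and two of them are crossings. ∎

### A.3 Dimension and Collateral Error

Let $\Delta\ge1$ and $r\ge0$ be integers. A model *$(\Delta,r)$-serves* $\pi_{i,j}$ if there are $x\in V$ and a set $E\subseteq[n]\setminus\{i,j\}$ with $|E|\le r$ such that the following hold. Call the items outside $E\cup\{i,j\}$ *bystanders*.

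1. $x_i>x_a>x_j$ for every bystander $a$.
2. $x_a>x_{a'}$ for all bystanders $a,a'$ with $a'-a\ge\Delta$.

For $(\Delta,r)=(1,0)$, this is representability. Put
$$\Phi=\frac n{\Delta+r}\log\Bigl(2+\frac\Delta{r+1}\Bigr).$$

**Theorem A.10.** *There are absolute constants $c,C>0$ such that the following hold whenever $n\ge100(\Delta+r)$.*

(a) *A model of dimension at most $C\Phi$ $(\Delta,r)$-serves every $\pi_{i,j}$ with $|i-j|>r$.*

(b) *A model that $(\Delta,r)$-serves a fraction $\delta$ of the $\pi_{i,j}$ with $j\le n/3$ and $i>2n/3$ has dimension at least $c\delta\Phi$.*

The logarithm has a classical precedent. With $r=0$ and without the second condition, serving all pairs means that the item vectors are strictly antipodal, and Danzer and Grünbaum [7] proved that this forces $d\ge\log_2n$. Packing bounds of this kind are standard for perturbed identity matrices [2]. The main point of our proof is that the logarithmic costs of different parts of the catalog add up.

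*Proof of Theorem A.10(a).* Put $u=\lfloor r/2\rfloor+1$ and $Y=\max\{1,\lfloor\Delta/u\rfloor\}$. Split $[n]$ into *groups* of $u$ consecutive items, and combine every $Y$ consecutive groups into a *block*. The last group and block may be smaller. Since $Yu\ge\max\{u,\Delta/2\}$, there are $O(n/(\Delta+r))$ blocks.

Choose $Y$ unit vectors in dimension $O(\log(Y+1))$ whose pairwise inner products have absolute value at most $1/10$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound. Within each block, assign distinct vectors to the groups, and let $\mathbf z(a)$ be the vector of the group of $a$.

Define $h_i(a)=\langle\mathbf z(i),\mathbf z(a)\rangle$ if $a$ and $i$ share a block, and $h_i(a)=0$ otherwise. Let $V$ be spanned by all the $h_i$, the block indicators, and the function $a\mapsto a$. Each block contributes $O(\log(Y+1))$ dimensions, so $\dim V=O(\Phi)$.

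If $|i-j|>r$, then $i$ and $j$ lie in different groups. Let $E$ consist of the other items of these two groups, so that $|E|\le2(u-1)\le r$. On the bystanders in a block $B$, we have $|h_i-h_j|\le\epsilon_B$, where $\epsilon_B=|B\cap\{i,j\}|/10$.

Since $\sum_B2\epsilon_B=2/5$, we can choose numbers $c_B$ such that the intervals $[c_B-\epsilon_B,c_B+\epsilon_B]$ are disjoint, lie in $[0,1/2]$, and descend from each block to the next. Put
$$y_a=c_B+h_i(a)-h_j(a)\qquad(a\in B).$$
Then $y_i\ge9/10$, $y_j<0$, and every bystander has a score in $[0,1/2]$. Bystanders in different blocks are correctly ordered.

Set $x_a=y_a-\eta a$ for small $\eta>0$. This preserves the strict inequalities and correctly orders every block that contains neither $i$ nor $j$. A block containing $i$ or $j$ either has no bystanders (if $Y=1$) or has at most $\Delta$ items. In both cases it imposes no further constraint. ∎

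*Proof of Theorem A.10(b).* Now put $u=4(r+1)$, $Y=\max\{2,\lceil\Delta/u\rceil\}$, and $\ell=Yu$. Then $\Delta\le\ell\le8(\Delta+r)$.

Split $[n]$ into $\lfloor n/\ell\rfloor Y$ consecutive groups whose sizes differ by at most one. Each group has between $u$ and $2u$ items. Combine every $Y$ consecutive groups into a block, which has between $\ell$ and $2\ell$ items. Write $B(s)$ for the block of $s$.

Call an item $s$ *salient* if there are $x^s\in V$ and $F_s\subseteq[n]\setminus\{s\}$ with $|F_s|\le r+1$ such that
$$\operatorname{dist}\bigl(x^s_s,\ I^s_{B(s)}\bigr)=1\qquad\text{and}\qquad\sum_B|I^s_B|\le4. \tag{1}$$
Here $I^s_B$ is the smallest interval containing $\{x^s_a:a\in B\setminus(F_s\cup\{s\})\}$, and $|I^s_B|$ is its length. These sets are nonempty because $\ell>r+2$. Let $N$ be the number of salient items, and fix $x^s$ and $F_s$ for each.

*Step 1: every served pair contains a salient item.* Let $x$ and $E$ serve $\pi_{i,j}$, where $j\le n/3$ and $i>2n/3$. Let $I_B$ be the smallest interval containing the bystander scores in $B$.

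If two distinct blocks are not adjacent, the interval of the earlier one lies strictly above that of the later one. Summing separately over odd and even blocks gives
$$T:=\sum_B|I_B|\le2(x_i-x_j).$$
Since $i-j>n/3>4\ell$, the blocks $B(j)$ and $B(i)$ are distinct and not adjacent. Therefore
$$\bigl(x_i-\max I_{B(i)}\bigr)+\bigl(\min I_{B(j)}-x_j\bigr)>x_i-x_j\ge T/2.$$
Both summands are positive, and the larger exceeds $T/4$. Divide $x$ by the larger summand, and let $s\in\{i,j\}$ be the corresponding item. Then (1) holds, with $F_s=(E\cup\{i,j\})\setminus\{s\}$.

Each of $i$ and $j$ ranges over at least $\lfloor n/3\rfloor$ items, so
$$N\ge\delta\lfloor n/3\rfloor. \tag{2}$$

*Step 2: sampling removes the interference.* Sample one item uniformly from every group, and *activate* every block with probability $1/32$, all independently. Call a salient item $s$ *good* if:

- $s$ is sampled and $B(s)$ is active;
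- no item of $F_s$ is sampled; and
- the sum of $|I^s_B|$ over active blocks $B\ne B(s)$ is at most $1/2$.

The first event has probability at least $1/(64u)$. Given it, the second fails with probability at most $(r+1)/u=1/4$. The sum in the third has conditional expectation at most $1/8$, so by Markov's inequality the third fails with probability at most $1/4$.

Each salient item is therefore good with probability at least $1/(128u)$. Fix an outcome whose set $G$ of good items satisfies $|G|\ge N/(128u)$.

*Step 3: packing.* Suppose an active block $B$ has $y_B$ good items. Among its $Y$ sampled items, choose a set $C_B$ of size $\min\{y_B+1,Y\}$ that contains all the good ones. At most one member of $C_B$ is not good. By concavity of the logarithm,
$$\log|C_B|\ge\frac{y_B}{Y}\log Y. \tag{3}$$

For each $f\in\prod_{B\text{ active}}C_B$, define
$$z_f=\Bigl(\sum_{B\text{ active}}x^s_{f(B)}\Bigr)_{s\in G}\in\mathbb R^G.$$
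This is a fixed linear image of $\sum_B\mathbf v_{f(B)}$. Hence all the $z_f$ lie in a subspace of dimension at most $d$.

For $s\in G$, no sampled item belongs to $F_s$. Thus every $a\in C_B$ other than $s$ satisfies $x^s_a\in I^s_B$. By (1), $\|z_f-z_{f'}\|_\infty\le5$ for all $f,f'$.

If $f\ne f'$, choose $B$ with $f(B)\ne f'(B)$. One of these two items is good; call it $s$. In coordinate $s$ of $z_f-z_{f'}$, block $B$ contributes at least $1$ in absolute value, and the other active blocks together contribute at most $1/2$. Thus $\|z_f-z_{f'}\|_\infty\ge1/2$.

Within the subspace, the open balls of radius $1/4$ about the $z_f$ are disjoint and lie in a ball of radius $21/4$. Comparing volumes gives $\prod_B|C_B|\le21^d$. By (2) and (3),
$$d\log21\ \ge\ \frac{|G|}{Y}\log Y\ \ge\ \frac{\delta\lfloor n/3\rfloor}{128\,\ell}\log Y.$$
Finally, $\ell\le8(\Delta+r)$ and $2+\Delta/(r+1)\le2+4Y\le Y^4$. Hence $d\ge c\delta\Phi$. ∎

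### A.4 Numerical Precision

**Proposition A.11.** *Suppose the item vectors have integer coordinates in $[-M,M]$, while queries are arbitrary real vectors. If the model represents every ranking with a single like, then $(2nM+1)^d\ge2^{\lfloor n/2\rfloor}$. For $M\ge20$, such a model exists in dimension $4\lceil n/\lfloor\log_{20}M\rfloor\rceil$.*

The lower bound counts distinct subset sums, as in coin weighing [8].

*Proof.* Put $\mathbf w_k=\mathbf v_{2k}-\mathbf v_{2k-1}$ for $k\le n/2$. Suppose $\sum_k\sigma_k\mathbf w_k=0$, where the $\sigma_k\in\{0,\pm1\}$ are not all zero. Let $k$ be the largest index with $\sigma_k\ne0$, and let $x$ represent the like of item $2k$. Then
$$x_{2k}-x_{2k-1}>x_1-x_{2k-1}\ge\sum_{l<k}|x_{2l}-x_{2l-1}|,$$
a contradiction. The $2^{\lfloor n/2\rfloor}$ subset sums of the $\mathbf w_k$ are therefore distinct integer points of $[-nM,nM]^d$.

For the construction, use blocks of at most $g=\lfloor\log_{20}M\rfloor$ consecutive items. Let $o\in\{0,\dots,g-1\}$ be an item's offset in its block. Give each block its own four coordinates $1,\ 5^o,\ o5^o,\ o^25^o$, which vanish outside the block. All are at most $20^o\le M$.

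To like an item with offset $o^*$, use the scores $y-\lambda5^o(o-o^*)^2$ on its block and $c_B-5^o$ on every other block $B$. First choose the constants of the earlier blocks to put them in order. Then choose $y$ above all their scores, and $\lambda$ large enough to put the rest of the liked item's block below them. Finally, choose the constants of the later blocks successively lower. ∎

## References

[1] M. Agarwal, V. Agrawal, S. Basu, A. Garg, and K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

[2] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18, 2009.

[3] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[4] M. Amendola, A. Mallia, and R. Perego. Embedding surgery: Localized updates for adaptive ranking correction in dense retrieval. arXiv:2609.05110, 2026.

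[5] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[6] A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics* 43, 2007.

[7] L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Mathematische Zeitschrift* 79, 1962.

[8] P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 8, 1963.

[9] Y.-C. Lai, J. Wang, H.-L. Hsu, L.-C. Chi, Y.-W. Teng, and H.-H. Huang. When successful knowledge graph edits displace correct answers: Rank-level locality beyond parameter support. arXiv:2609.12116, 2026.

[10] C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365. See [12] for the underlying theory of sweeps.

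[11] N. Ohsaka and R. Togashi. Curse of "low" dimensionality in recommender systems. *SIGIR*, 2023. arXiv:2305.13597.

[12] A. Padrol and E. Philippe. Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134, 2021.

[13] D. Peters. Recognising multidimensional Euclidean preferences. *AAAI*, 2017.

[14] B. Rozonoyer, C. You, M. Boratko, H. Jain, N. Gupta, S. Bhojanapalli, A. McCallum, and F. Yu. Autoregressive ranking: Bridging the gap between dual and cross encoders. arXiv:2601.05588, 2026.

[15] L. Thorburn, M. Polukarov, and C. Ventre. Error in the Euclidean preference model. *IJCAI*, 2023.

[16] Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, and S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

[17] O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
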